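# When does a strategic bidder prefer the Myerson auction to the Vickrey auction?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a bidder who chooses her bid distribution knowing that the seller will fit a Myerson auction to it. In the experiments of Nedelec, El Karoui and Perchet (2019), such a bidder always earns more than in the second price auction without reserve. We ask whether this is a theorem. For i.i.d. regular bidders, we prove that it is as soon as there are five bidders, and that it is false with two or three. For asymmetric bidders, we compute the exact worst case. Against $n$ independent opponents, her Vickrey utility is at most $1+n\pi^2/6$ times her optimal Myerson utility, and this factor is sharp. We also find the sharp factors for regular and for identically distributed opponents.

## 1. Introduction

Advertising exchanges meet the same buyers many times a day and tune their auctions on past bids. A buyer who understands this can shape the data on which the seller learns. Her gain over truthful bidding is by now well documented. Less is known about whether she ends up better or worse off than if the seller had never optimized anything.

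Tables 1 and 2 of Nedelec, El Karoui and Perchet (2019) suggest an answer. With $K=2,3,4$ exponential bidders, one of them strategic, her utility in the Myerson auction is $0.64$, $0.45$, $0.35$. In the Vickrey auction it is only $0.50$, $0.33$, $0.25$. The same ordering holds for uniform values. In these markets, the auction designed to extract the most from her leaves her more than the efficient one does. Our objective is to find out how general this is.

### 1.1 Framework

We use the steady-state model of that paper, with $K=n+1$ bidders. The strategic bidder has value $X$. Her opponents bid their values $Y_1,\dots,Y_n$. All values are independent and nonnegative, with finite means. She commits to a bidding strategy, possibly randomized. The seller then observes the $K$ bid distributions and runs the corresponding Myerson auction.

We call $U$ the supremum of her expected utility over all strategies. We compare it with her utility in the Vickrey auction,
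$$V=\mathbb E\,\big(X-\max_jY_j\big)_+ .$$

### 1.2 Contributions

We first consider symmetric markets (Theorem 1). If values are i.i.d. and regular and $K\ge5$, then $U\ge V$. The proof gives an explicit strategy: each quantile imitates the virtual value of a weaker quantile, through a map that does not depend on the distribution. For $K=2$ and $K=3$ we construct regular distributions with $U<V$. We do not settle $K=4$. Without regularity the inequality fails for every $K$, but $V\le2U$, and 2 is the best constant valid for all $K$.

We then drop symmetry (Theorem 2). With $H_n=\sum_{k\le n}1/k$, let
$$c_1=\frac{\pi^2}{6},\qquad c_n=\frac{n}{n-1}H_{n-1}\quad(n\ge2).$$
The supremum of $V/U$ is exactly the following.

| Opponents | arbitrary | regular |
|---|---|---|
| independent | $n\pi^2/6+1$ | $n\pi^2/6+1/K$ |
| i.i.d. | $c_n+1$ | $c_n+1/K$ |

The worst-case loss is thus bounded when all bidders are alike, logarithmic in $K$ when only the opponents are alike, and linear in general.

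### 1.3 Related work

Tang and Zeng (2016) showed that manipulating the prior of the Myerson (1981) auction amounts to bidding in a first price auction on virtual values. They and Abeille et al. (2018) found that when all symmetric bidders are strategic, each earns exactly $V$ at equilibrium. Theorem 1 therefore also compares being the only strategic bidder with being one among $K$.

Nedelec, El Karoui and Perchet (2019) give the best response in closed form against generalized Pareto opponents and learn it numerically in general. Nedelec et al. (2018) introduced thresholded strategies, which provably improve on truthful bidding. Nedelec et al. (2020) survey the area. To our knowledge, no distribution-free comparison of $U$ with $V$ was known.

We rely on the revenue curves of Bulow and Roberts (1989). Bounding a threshold distribution by first price deviations, as in (6) below, is standard in work on the price of anarchy (Syrgkanis and Tardos, 2013).

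## 2. The bidder's problem in quantile space

### 2.1 Notations and setting

We write a value $X$ as $v(q)$, where $q$ is uniform on $(0,1)$ and $v(q)=\sup\{x:\Pr(X\ge x)\ge q\}$. Small quantiles are high values. The revenue curve is $R(q)=qv(q)$, with $R(0)=0$. Its least concave majorant is $\bar R$, and the (ironed) virtual value $\psi$ is the right derivative of $\bar R$. The distribution is *regular* if $R=\bar R$.

The set $\{R<\bar R\}$ is a union of disjoint open intervals, on each of which $\psi$ is constant. If $q$ lies in one of them, we call it $(a(q),b(q))$. Otherwise $a(q)=b(q)=q$. With $Mf(q)=\frac1q\int_0^qf$, we have
$$v(q)\ \ge\ v(b(q))=M\psi(b(q))\ \ge\ \psi(q).\tag{1}$$

Let $q^*$ be the length of $\{\psi>0\}$, and put $p=1-q^*$ and $R^*=R(q^*)$. Note that $b(q)\le q^*$ when $q<q^*$. The index $j$ refers to opponent $j$. We also use
$$G(q)=(1-q)^n,\qquad L_m(q)=\int_0^q(1-s)^{-m}ds .$$

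Our examples are specified by a positive nonincreasing $\psi$ on $(0,1-p)$, with $R(q)=\int_0^q\psi$ for $q\le1-p$. For $q>1-p$ we use one of two completions:

- the *linear tail* $R(q)=R^*(1-q)/p$, which gives a regular distribution;
- the *zero tail* $R(q)=0$, which puts an atom at zero.

Both have the same $\bar R$.

### 2.2 Reduction to a first price auction

Let $Z=\max_j\psi_j^+(q_j)$. The next lemma is due to Tang and Zeng (2016, Theorem 5.2); see also Abeille et al. (2018).

**Lemma 1.** *We have $U=\mathbb E\,u(X)$, where $u(x)=\max_{h\ge0}(x-h)\Pr(Z\le h)$.*

*Proof.* By Myerson's lemma, her expected payment is the expectation of her ironed virtual bid on the event that she wins. A virtual bid $h$ wins with probability at most $\Pr(Z\le h)$. Hence $U\le\mathbb Eu(X)$.

Conversely, the largest maximizer $h(x)\in[0,x]$ is nondecreasing in $x$, by increasing differences. Put $h_\epsilon(q)=\epsilon+\min(h(v(q)),1/\epsilon)$ and bid $Mh_\epsilon(q)$. These bids have a concave revenue curve with derivative $h_\epsilon$. By dominated convergence, her utility tends to $\mathbb Eu(X)$ as $\epsilon\to0$. ∎

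## 3. Symmetric bidders

**Theorem 1.** *Suppose the $K$ values are i.i.d.*

1. *If the distribution is regular and $K\ge5$, then $U\ge V$.*
2. *If $K\in\{2,3\}$, some regular distribution has $U<V$.*
3. *For any distribution, $V\le2U$. For every $K$ some distribution has $U<V$, and $\sup V/U\to2$ as $K\to\infty$.*

The smallest opposing quantile $S$ satisfies $\Pr(S>q)=G(q)$. We have
$$V=\mathbb E\int_0^S\big(v(q)-v(S)\big)dq,\qquad\text{so that}\quad V=\int_0^1(v-\psi)G\quad\text{in the regular case.}\tag{2}$$

### 3.1 A strategy for five bidders or more

By (2), the Vickrey auction in effect pays the bidder when she wins with a negative virtual value. The Myerson auction never does, so she must make up the difference by shading. Define
$$\Gamma(t)=5t-\tfrac92t^{4/3}+\tfrac12t^2,\qquad Q(t)=t-\Gamma(t)/K .$$
The function $\Gamma$ is concave on $[0,1]$, with $\Gamma(0)=0$, $\Gamma(1)=1$, $\Gamma'(0)=5$ and $\Gamma'(1)=0$. For $K\ge5$, the function $Q$ is therefore increasing and convex, with $Q'\le1$. Let $\sigma=Q^{-1}$ on $[0,1-1/K]$ and $\sigma=1$ beyond. Then $\sigma$ is concave and $\sigma(q)\ge q$.

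At quantile $q$, the bidder submits the virtual bid
$$h(q)=\psi^+(\sigma(q))\quad\text{if }q<1-1/K,\qquad h(q)=0\quad\text{otherwise.}$$
We put $w=G\circ\sigma$. The choice of $\Gamma$ is dictated by the following inequality, proved in Appendix A.

**Lemma 2.** *For $K\ge5$ and $0<t<1$,*
$$\frac{t\,\Gamma'(t)}{1-t}\le\int_0^{\Gamma(t)/(1-t)}\Big(1-\frac r{K-\Gamma'(t)}\Big)_+^{K-1}dr .$$

We first use it to handle virtual values that are indicator functions.

**Lemma 3.** *For $K\ge5$ and $0<t\le1$,*
$$\Psi(t):=\int_{Q(t)}^tw(q)\,dq-t\int_t^1\frac{G(q)-w(q)}q\,dq\ \ge0 .$$

*Proof.* We have $\Psi(1)=0$, so it is enough to show that $\Psi(t)/t$ is nonincreasing. Since $w(Q(t))=G(t)$,
$$t^2\Big(\frac{\Psi(t)}t\Big)'=\frac{t\,\Gamma'(t)G(t)}K-\int_{Q(t)}^tw .$$
Concavity gives $\sigma(Q(t)+z)\le t+z/Q'(t)$. Substituting $z=(1-t)r/K$, we get
$$\int_{Q(t)}^tw\ \ge\ \frac{(1-t)G(t)}K\int_0^{\Gamma(t)/(1-t)}\Big(1-\frac r{K-\Gamma'(t)}\Big)_+^{K-1}dr .$$
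Lemma 2 concludes. ∎

*Proof of Theorem 1, part 1.* The virtual bid $h(q)$ is at most $v(q)$, and $\Pr(Z\le h(q))\ge\max(w(q),p^n)$. Wherever $h>0$ we have $w\ge p^n$. Lemma 1 thus gives
$$U\ge\int_0^1(v-h)w+\int_0^1v\,(p^n-w)_+ .$$
Let $\bar v=M\psi^+\ge v$. We subtract (2) and drop the nonnegative term $\int(\bar v-v)(G-w)$. This leaves
$$U-V\ \ge\ \int_0^1\big[(\bar v-h)w-(\bar v-\psi^+)G\big]\ +\ \int_0^1v\,(p^n-w)_+\ -\ \int_{q^*}^1\psi^-G .\tag{3}$$

The first integral is linear in $\psi^+$ and equals $\Psi(t)$ when $\psi^+=\mathbf 1_{[0,t)}$. Every nonnegative nonincreasing function is a positive mixture of such indicators. By Lemma 3, the first integral is nonnegative. This settles the case $p=0$, so assume $p>0$.

On $(q^*,1)$, the function $\psi^-$ is nondecreasing with integral at most $R^*$, while $G$ is decreasing with mean $p^n/K$. By Chebyshev's integral inequality,
$$\int_{q^*}^1\psi^-G\le R^*p^n/K.\tag{4}$$

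For the middle integral in (3), we use three facts:

- $v(q)\ge R^*\min(1,(1-q)/p)$, by monotonicity of $v$ and concavity of $R$;
- $w\le p^n$ on $[Q(q^*),1]$, and $\int_{Q(q^*)}^1w=\int_{q^*}^1GQ'\le p^{n+1}/K$;
- $q^*-Q(q^*)=\Gamma(q^*)/K\ge(1-p)/K$.

Together they yield
$$\int_0^1v\,(p^n-w)_+\ \ge\ R^*p^n\Big(\frac{1-p}K+\frac p2-\frac pK\Big)\ \ge\ \frac{R^*p^n}K .$$
With (3) and (4), this proves $U\ge V$. ∎

**Remark.** For any $K$, taking $h=\psi^+$ and $w=G$ in (3) gives $V-U\le R^*p^n/K$. Also $U\ge p^n\,\mathbb EX\ge p^nR^*$. So $V\le(1+1/K)U$ in every regular symmetric market.

### 3.2 Markets where the comparison fails

We now choose distributions that leave the bidder nearly indifferent between her virtual bids, so that shading gains little. For $c\ge0$ and small $p$, let
$$\psi(s)=p^{-n}-(1-s)^{-n}+c\,s^{-1/2},\qquad s<1-p .$$
For $q\le1-p$ we then have $v(q)=p^{-n}+\xi(q)$, where $\xi(q)=2cq^{-1/2}-L_n(q)/q$ is decreasing. Also $R^*p^n\to1$ as $p\to0$.

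The only virtual bids worth considering are $0$ and the numbers $\psi(s)$. They win with probability $p^n$ and $G(s)$ respectively. Hence
$$u(p^{-n}+\xi)\le1+p^n\xi_++\Phi(\xi),\qquad\Phi(\xi)=\sup_{0<s\le1}(\xi-cs^{-1/2})G(s).$$
For small $p$ we have $\xi(1-p)<0$, so $u\le1$ on the tail. Thus $\limsup_{p\to0}U\le1+\int_0^1\Phi(\xi(q))dq$.

By (2), $V\ge\int_0^{1-p}(v-\psi)G+\tau R^*p^n$, where $\tau=1/K$ for the linear tail and $\tau=1$ for the zero tail. Therefore
$$\liminf_{p\to0}V\ \ge\ 1+\tau-\delta_n+c\int_0^1q^{-1/2}G(q)\,dq,\qquad\delta_n=\int_0^1\frac{L_nG}q .\tag{5}$$
Direct integration gives $\delta_1=\pi^2/6-1$ and $\delta_n=(H_n-1)/(n-1)$ for $n\ge2$.

*Proof of Theorem 1, part 2.* Take the linear tail and $c=3/5$. Let
$$x(s)=cs^{-1/2}+\frac{c(1-s)}{2n}s^{-3/2}.$$
This function is decreasing, and the derivative in $s$ of $(\xi-cs^{-1/2})G(s)$ is $n(1-s)^{n-1}(x(s)-\xi)$. So $\Phi(\xi)=\mathbb E(\xi-x(S))_+$. Since $\xi$ decreases,
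$$\int_0^1\Phi(\xi(q))dq=\mathbb E\,\sup_{0\le r<1}\Big[4c\sqrt r-\int_0^r\frac{L_n(q)}qdq-x(S)\,r\Big].$$

*Two bidders.* Here $L_1(q)\ge q$ and $x(s)=c(1+s)/(2s^{3/2})\ge c/s$. The last display is at most
$$\int_0^1\frac{4c^2}{1+c/s}ds=4c^2\big(1-c\ln(1+1/c)\big)<0.6 .$$
By (5), $\liminf(V-U)\ge\frac12-(\frac{\pi^2}6-1)+\frac45-0.6>0$.

*Three bidders.* Here $-\int_0^rL_2(q)/q\,dq=\ln(1-r)\le-\frac65r+\frac15-\ln\frac65$, and $x(s)=c(1+3s)/(4s^{3/2})$. The supremum over $r$ is thus at most $\frac15-\ln\frac65+4c^2/(x(S)+\frac65)$. With $s=z^2$,
$$\int_0^1\Phi(\xi(q))dq\le\frac15-\ln\frac65+\frac{96}5\int_0^12z^2(1-z^2)\,\frac{z^2}{1+3z^2+8z^3}\,dz .$$
On $[0,1]$ the last fraction is at most $\min(0.205z,\ 0.095,\ 0.122-0.038z)$. Integrating this bound shows that the integral is below $0.0235$, so the right side is below $0.47$. By (5), $\liminf(V-U)\ge\frac13-\frac12+\frac{16}{25}-0.47>0$. ∎

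*Proof of Theorem 1, part 3.* Take the zero tail and $c=0$. Then $\xi<0$, so $U\le1$, while $\liminf V\ge2-\delta_n$. As $\delta_n<1$ and $\delta_n\to0$, this gives the lower bounds on $V/U$.

Now consider any distribution. The event $S\ge q^*$ contributes at most $p^n\,\mathbb EX\le U$ to $V$. If $S<q^*$, then by (1),
$$\int_0^1(v(q)-v(S))_+dq\le\int_0^{b(S)}\big(v(q)-v(b(S))\big)dq=\int_0^{b(S)}(v-\psi).$$
Every $q<b(S)$ satisfies $q<q^*$ and $\psi(q)\ge\psi(S)=Z$. This event therefore contributes at most
$$\int_0^{q^*}(v(q)-\psi(q))\Pr(Z\le\psi(q))\,dq\le U .$$
Hence $V\le2U$. ∎

## 4. Extension to asymmetric bidders

The distribution of $X$ is now arbitrary.

**Theorem 2.** *Let $\tau=1$ for arbitrary opponents and $\tau=1/K$ for regular opponents. Then*
$$V\le\Big(\frac{n\pi^2}6+\tau\Big)U .$$
*If the opponents are i.i.d., then $V\le(c_n+\tau)U$. All four constants are optimal for every $n$.*

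### 4.1 An averaging inequality that survives ironing

The Vickrey auction charges the opponents' values, which are averages of the virtual values the bidder faces in the Myerson auction. We need to bound the effect of this averaging. Ironing lowers values further, and the next lemma shows that this does not worsen the constant.

**Lemma 4.** *Let $a,b$ be the ironing maps of any distribution, and let $\Pr(S>q)=(1-q)^m$. Put $A(q)=\int_0^q(1-a(s))^{-m}ds$. Then*
$$\mathbb E\,\frac{A(b(S))}{b(S)}\le\mathbb E\,\frac{L_m(S)}S=c_m .$$

*Proof.* The equality follows from $\int_0^1-\ln(1-q)/q\,dq=\pi^2/6$ and $\int_0^1(1-(1-q)^{m-1})/q\,dq=H_{m-1}$.

The function $A(q)/q$ is nondecreasing and tends to 1 at 0. Moreover $\Pr(b(S)>q)=(1-a(q))^m=1/A'(q)$ almost everywhere. With $\eta=qA'/A\ge1$, we get
$$\mathbb E\,\frac{A(b(S))}{b(S)}=1+\int_0^1\Big(\frac Aq\Big)'\frac{dq}{A'}=1+\int_0^1\Big(1-\frac1\eta\Big)\frac{dq}q .$$
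The same formula gives $c_m$, with $\eta_0=qL_m'/L_m$ in place of $\eta$. Observe that
$$\frac1{\eta_0(q)}=\int_0^1\Big(\frac{1-q}{1-rq}\Big)^mdr$$
is decreasing and at most 1.

Let $\rho=\ln(A/L_m)$. Since $q\le A\le L_m$, we have $\rho\le0$ and $\rho(0^+)=0$. Also $\rho'=(\eta-\eta_0)/q$ and $1/\eta_0-1/\eta\le(\eta-\eta_0)/\eta_0^2$. For $0<\epsilon<r<1$, integration by parts gives
$$\int_\epsilon^r\Big(\frac1{\eta_0}-\frac1\eta\Big)\frac{dq}q\le\int_\epsilon^r\frac{\rho'}{\eta_0^2}=\Big[\frac\rho{\eta_0^2}\Big]_\epsilon^r-\int_\epsilon^r\rho\,(\eta_0^{-2})'\le-\rho(\epsilon).$$
Let $\epsilon\to0$ and $r\to1$. ∎

### 4.2 The upper bounds

We prove the bounds for each value $x$ separately. Let $d_j=(x-\psi_j^+)_+$. This function is nondecreasing and constant on ironed intervals, and $\min_jd_j(q_j)=(x-Z)_+$. The virtual bids $x-t$ and $0$ show that
$$t\,\Pr\big(\min_jd_j(q_j)\ge t\big)\le u(x)\quad(t\ge0),\qquad x\prod_jp_j\le u(x).\tag{6}$$

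Set $T_j(q)=0$ for $q<q_j^*$. For $q\ge q_j^*$, set $T_j(q)=1$ in the general case and $T_j(q)=(q-q_j^*)/p_j$ in the regular case. We claim that
$$(x-v_j(q))_+\le Md_j(b_j(q))+x\,T_j(q).\tag{7}$$
For $q<q_j^*$ this follows from (1), and it is trivial when $T_j=1$. In the remaining case, concavity gives $R_j(q)\ge(1-T_j)R_j^*$, that is, $v_j\ge(1-T_j)M\psi_j^+$. Then $x-v_j\le xT_j+(1-T_j)(x-M\psi_j^+)$, which implies (7).

Some index $J$ minimizes both $d_j(q_j)$ and $T_j(q_j)$. Indeed, if some virtual value is positive, take the largest. Otherwise all the $d_j(q_j)$ equal $x$, and we minimize $T_j(q_j)$. The minimum of $n$ independent uniform variables has mean $1/K$, so $\mathbb E\,T_J=\tau\prod_jp_j$. By (6) and (7),
$$\mathbb E(x-\max_jY_j)_+\le\mathbb E\,Md_J(b_J(q_J))+\tau\,u(x).\tag{8}$$

*I.i.d. opponents.* We may take $q_J=S$, the smallest quantile. Since $d(S)\ge d(s)$ whenever $S>a(s)$, (6) gives $d(s)\le u(x)(1-a(s))^{-n}$. Lemma 4 with $m=n$ bounds the first term on the right of (8) by $c_nu(x)$.

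*Independent opponents.* Let $\pi_j(t)=\Pr(d_k(q_k)\ge t\text{ for all }k\ne j)$. Given $q_j=q$, the event $J=j$ has probability at most $\pi_j(d_j(q))$. For $s<b_j(q)$ we have $d_j(s)\le d_j(q)$, so by (6),
$$d_j(s)\,\pi_j(d_j(q))\le d_j(s)\,\pi_j(d_j(s))\le\frac{u(x)}{1-a_j(s)} .$$
Average over $s<b_j(q)$, integrate over $q$, and apply Lemma 4 with $m=1$. The event $J=j$ contributes at most $u(x)\pi^2/6$ to that first term. We then sum over $j$.

In both cases, integrating over $x$ and using Lemma 1 gives the stated bound. ∎

### 4.3 Sharpness

Take $X=1$ and let $p\to0$. We use zero tails for $\tau=1$ and linear tails for $\tau=1/K$. In the examples below $R_j^*\le1-p$, so $1-Y_j\ge T_j(q_j)$. The event that all opponents are in their tails thus contributes at least $\tau p^n$ to $V$.

*I.i.d. opponents.* Let $\psi(s)=1-p^n(1-s)^{-n}$ for $s<1-p$. Then $\Pr(Z\le1-t)=\min(1,p^n/t)$ for $0<t\le1$, so $U=p^n$. When $S<1-p$, we have $1-v(S)=p^nL_n(S)/S$. Hence $\liminf V/U\ge c_n+\tau$.

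*Independent opponents.* We give each opponent a different scale:
$$\psi_j(s)=1-\frac{p^j}{1-s},\qquad s<1-p .$$
For $p^j\le t\le p^{j-1}$, the probability that $d_k\ge t$ is $1$ if $k<j$, is $p^j/t$ if $k=j$, and is $p$ if $k>j$. The product is $p^n/t$, so again $U=p^n$.

Let $\epsilon=p\ln(1/p)/(1-p)$, which is below 1 and tends to 0. Let $E_j$ be the event that $q_j<1-p$ and $T_k(q_k)\ge\epsilon$ for all $k>j$. These events are disjoint from each other and from the event that all opponents are in their tails. On $E_j$,
$$1-Y_j=p^jL_1(q_j)/q_j\le p^{j-1}\epsilon,$$
while $1-Y_k\ge p^{j-1}$ for $k<j$ and $1-Y_k\ge\epsilon$ for $k>j$. So $Y_j$ is the highest opposing value, and $E_j$ contributes to $V$ at least
$$p^n(1-\epsilon)^n\int_0^{1-p}\frac{L_1(q)}qdq=p^n\Big(\frac{\pi^2}6-o(1)\Big).$$
Summing over $j$ gives $\liminf V/U\ge n\pi^2/6+\tau$. This completes the proof of Theorem 2. ∎

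**Remark.** Nedelec, El Karoui and Perchet (2019) also observe that the strategic bidder does better in the Myerson auction than in the lazy second price auction with monopoly reserves. The last example reverses this ranking by a factor linear in $K$. In the lazy auction, let her bid $\min(1,1/(2q))$ with $q$ uniform, an equal-revenue distribution of the kind used by Condorelli and Szentes (2020). A seller who picks the lowest monopoly price sets her reserve at $1/2$. Against a highest opposing bid $y<1$, she then earns $1/2$ if $y\le1/2$ and $(1-y)/(2y)$ otherwise. Her utility is therefore at least $V/2$.

## 5. Conclusion

In a regular symmetric market with at least five bidders, a lone strategic bidder never loses when the seller moves from the Vickrey auction to a learned Myerson auction. With two or three bidders, or without regularity, she can lose a bounded factor. Heterogeneous opponents can cost her a factor linear in their number, whatever strategy she uses. Whether $U\ge V$ holds for four regular symmetric bidders remains open.

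## A. Proof of Lemma 2

Notation in this appendix is local. Put
$$s=t^{1/3},\qquad\gamma=\Gamma'(t)=5-6s+s^3=(1-s)(5-s-s^2),\qquad\theta=\frac{\Gamma(t)}{1-t}.$$
The right side of Lemma 2 is
$$I_K=\Big(1-\frac\gamma K\Big)\Big[1-\Big(1-\frac\theta{K-\gamma}\Big)_+^K\Big].$$

### A.1 Reduction to $K=5$

We show that $I_K$ is nondecreasing in the real variable $K\ge5$. This is clear while $\theta\ge K-\gamma$. Otherwise let $\ell=-\ln(1-\theta/(K-\gamma))$ and
$$\chi(z)=\frac{2(e^z-1-z)}{z^2}=\int_0^12(1-r)e^{rz}dr .$$
Differentiation gives
$$\frac{dI_K}{dK}=\tfrac12\ell^2e^{-K\ell}\big[\gamma\chi(K\ell)-\chi(\ell)\big].$$
By Chebyshev's integral inequality, $\chi(K\ell)\ge\chi(\ell)\chi((K-1)\ell)$. It suffices to prove $\gamma\chi((K-1)\ell)\ge1$, which is immediate if $\gamma\ge1$.

Suppose $\gamma<1$. Then $s>0.7$, so $\gamma\le4(1-s)$ and
$$\frac\gamma{1-t}=1+\frac{2(1-s)(2+s)}{1+s+s^2}\ge1+\frac\gamma2 .$$
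Since $\Gamma'$ is convex and vanishes at 1, we have $\Gamma(t)\ge1-\gamma(1-t)/2$. Hence $\gamma\theta\ge\gamma/(1-t)-\gamma^2/2\ge1$, and in particular $\gamma+\theta/2>1$. The inequality $-\ln(1-z)\ge z/(1-z/2)$ now gives
$$\ell\ge\frac\theta{K-\gamma-\theta/2}\ge\frac\theta{K-1}.$$
Finally $\chi(z)\ge1+z/3+z^2/12+z^3/60\ge z$ for $z\ge0$. So $\gamma\chi((K-1)\ell)\ge\gamma\theta\ge1$.

### A.2 The case $K=5$

Define
$$y=\frac{5t\gamma}{(1-t)(5-\gamma)}=\frac{5s^2(5-s-s^2)}{(1+s+s^2)(6-s^2)},\qquad\alpha=\frac{t\gamma}{\Gamma(t)}=1-\frac{s(3-s^2)}{10-9s+s^3}.$$
The logarithmic derivative of $y$ in $s$ is
$$\frac{2+s}{s(1+s+s^2)}-\frac{1+2s}{5-s-s^2}+\frac{2s}{6-s^2}.$$
The first fraction is at least 1 and the second at most 1. So $y$ increases from 0 to 1.

The desired inequality reads $y\le1-(1-y/(5\alpha))_+^5$. With $\omega=(1-y)^{1/5}$, it is equivalent to
$$\alpha\le\bar\omega:=\tfrac15(1+\omega+\omega^2+\omega^3+\omega^4).\tag{9}$$
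For $s\ge0.95$ this holds because $\alpha\le\gamma<1/5$. For smaller $s$, we rewrite (9) as $\hat\kappa(s)\ge\kappa(\omega)$, where
$$\kappa(\omega)=\frac5{2y}-\frac1{1-\bar\omega}=\frac52\cdot\frac{2+3\omega+3\omega^2+2\omega^3}{4+7\omega+9\omega^2+10\omega^3+10\omega^4+6\omega^5+3\omega^6+\omega^7},$$
$$\hat\kappa(s)=\frac5{2y}-\frac1{1-\alpha}=\frac ND=\frac{18-82s+119s^2-7s^3-36s^4+3s^5+3s^6}{2s^2(5-s-s^2)(3-s^2)}.$$
The coefficient ratios $2/4,\,3/7,\,3/9,\,2/10,\,0,\dots$ are nonincreasing, so $\kappa$ is decreasing in $\omega$.

We claim that $\hat\kappa(s)\ge\max(5/8,\,5s/4)$. Put $z=2s-1$. First,
$$64(8N-5D)=58+944z+7706z^2-2976z^3-482z^4+112z^5+14z^6 .$$
For $|z|\le1$ this is at least $58+944z+4136z^2$, whose discriminant is negative. Second,
$$64(8N-10sD)=58-926z+4746z^2-3086z^3+(638z^4+182z^5-66z^6-10z^7).$$
We only need $0\le z\le1$, where the terms in parentheses have a nonnegative sum. For $z\le1/3$, the other terms are at least $58-926z+3717z^2$, again with negative discriminant. For $1/3\le z\le1$, they are positive because $4746z-3086z^2>926$. This proves the claim.

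It remains to compare the two sides on five intervals. In each row, $y$ is evaluated at the right endpoint and the bound on $\hat\kappa$ at the left endpoint.

| $s$ | $y\le$ | $\omega\ge$ | $\kappa\le$ | $\hat\kappa\ge$ |
|---|---|---|---|---|
| $(0,\ 0.52]$ | 0.555 | 0.85 | 0.623 | 0.625 |
| $[0.52,\ 0.57]$ | 0.621 | 0.82 | 0.649 | 0.650 |
| $[0.57,\ 0.67]$ | 0.741 | 0.76 | 0.704 | 0.712 |
| $[0.67,\ 0.83]$ | 0.897 | 0.63 | 0.827 | 0.837 |
| $[0.83,\ 0.95]$ | 0.977 | 0.40 | 1.034 | 1.037 |

In every row $\hat\kappa\ge\kappa$, which proves (9) and Lemma 2. ∎
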